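# Model averaging can dominate the full model for a scalar focus when the design is fixed and the errors are not normal

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a fixed-design regression with normal errors, no model averaging scheme can uniformly improve on the full model for a scalar focus parameter. We show that this property characterizes the normal distribution. For every known nonnormal error law with finite variance, there is a focus in a six-run design for which an averaging estimator has smaller mean squared error, at every parameter value, than all equivariant full-model estimators. These include the weighted composite quantile regression, maximum likelihood and Pitman estimators. For continuous positive densities with power tails and finite variance, the same holds for every focus and every design in general position with $p\ge3$ parameters and $n\ge5p$ observations. For smooth densities and bounded designs of fixed dimension, the second-order risk of averaging is that of a multivariate normal mean problem, which yields explicit dominating weights in large samples under a rank condition. For the sum of the slopes in an axial design with many factors, and nonnormal errors with all moments, the gain is of first order and can be arbitrarily large. In that design it is attained asymptotically without knowledge of the error law.

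*Key words:* Admissibility; Ancillary statistic; Frequentist model averaging; Pitman estimator; Statistical curvature.

*Running headline:* Uniform gains from focused model averaging

## 1 Introduction

The focused information criterion and frequentist model averaging (Claeskens & Hjort, 2003; Hjort & Claeskens, 2003) use submodels to estimate one parameter of interest more accurately than the full model does. Xu et al. (2014) developed these methods for weighted composite quantile regression (WCQR) in additive partially linear models, in order to retain efficiency under nonnormal errors. In their limit theory the error law enters only through a variance factor, and the limiting problem is to estimate a linear function of a normal mean.

The full-model estimator is admissible in that problem (Blyth, 1951). A gain near a submodel must therefore be paid for elsewhere, and the review of Claeskens & Hjort (2026) reports no clear winner among the available schemes. Uniform gains of the James–Stein type need a loss of dimension at least three (James & Stein, 1961; Hansen, 2016). It is natural to ask whether this obstacle comes from having a scalar focus or from the normal approximation.

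Two lines of work come close to this question. Brown (1990) showed that the least squares intercept can be inadmissible when the covariates are random with known mean, and Spiess (2017) obtained a related result for a randomized treatment. Both assume normal errors, and their gains disappear once the design is conditioned on. Berger (1976a) showed that the best invariant estimator of one coordinate of a location vector can be inadmissible when there are at least three nuisance coordinates. His improvement is driven by mixed third moments, which vanish under symmetry.

In this paper the design is fixed and the error law may be symmetric. The benchmark is the Pitman estimator, which is at least as accurate as full-model WCQR with any weights. There are three contributions.

1. Among error laws with finite variance, only the normal makes this benchmark admissible for every design and scalar focus (Theorem 1). Under power tails, it is inadmissible for every focus in every design in general position with $p\ge3$ and $n\ge5p$ (Theorem 2).
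2. For smooth densities and fixed dimension, we compute the second-order gain uniformly over the parameter space and give explicit weights (Theorem 3 and Corollary 1).
3. In axial designs with many factors, and for nonnormal errors with all moments, the gain is of first order (Theorem 4). It is also available asymptotically when the error law is unknown (Theorem 5).

The error law is treated as known everywhere except in Theorem 5.

The basic mechanism is that of Brown (1990): a random ancillary statistic can turn a scalar loss into a multivariate one. Here the ancillary statistic is the residual vector, and the main task is to show that nonnormality makes it informative enough. Theorem 1 also resembles the theorem of Kagan et al. (1965) that the sample mean is admissible only under normality. In their result the Pitman estimator is the improvement, whereas here it is the estimator being improved.

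Section 2 gives the notation and conditions. Section 3 contains the dominance results, Section 4 treats first-order gains, and Section 5 discusses limitations. The proofs are collected in the Appendix.

## 2 Notations and Conditions

Consider the model

$$Y_i=x_i^T\theta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $X=(x_1,\dots,x_n)^T$ is a nonrandom matrix of rank $p$ and $\theta\in\mathbb R^p$. The errors are independent with common law $G$, and $0<\mathrm{var}(\varepsilon)<\infty$ throughout. Given its covariates, an additive partially linear model has this form when its components lie in spline spaces with specified knots.

The focus is $\mu=u^T\theta$ with $u\ne0$, and estimators are compared by mean squared error (MSE). We say that one estimator *strictly dominates* another if its MSE is smaller at every $\theta$.

An estimator of $\mu$ is *equivariant* if replacing $Y$ by $Y+Xv$ adds $u^Tv$ to it. With ties resolved equivariantly, this covers the full-model least squares, maximum likelihood and WCQR estimators, including those with weights estimated from residuals.

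Let $\hat\theta_{ls}$ and $R$ be the least squares estimator and residual vector. The estimator of Pitman (1939) is

$$\hat\theta=\hat\theta_{ls}-E_{\theta=0}(\hat\theta_{ls}\mid R),\qquad \hat\mu=u^T\hat\theta .$$

Write $\xi=\hat\theta-\theta$. The law of $(\xi,R)$ does not depend on $\theta$, and $E(\xi\mid R)=0$. Any equivariant estimator equals $\hat\mu+d(R)$ for some function $d$, so its MSE is $\mathrm{MSE}(\hat\mu)+E\,d(R)^2$. An estimator that strictly dominates $\hat\mu$ therefore strictly dominates every equivariant estimator.

Define

$$C(R)=E(\xi\xi^T\mid R),$$

and let $\mathcal V$ be the smallest linear subspace of $\mathbb R^p$ that contains $C(R)u$ almost surely. If $G$ has a density $g$, then $\hat\theta$ and $C(R)$ are the mean and covariance matrix of the density proportional to

$$\vartheta\mapsto\prod_{i=1}^n g(Y_i-x_i^T\vartheta). \tag{2}$$

Conditions 1–2 below are used only in Theorem 2. Conditions 3–4 are used only in Theorem 3 and its corollary.

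*Condition 1:* $G$ has a continuous density $g$, and $(1+|y|)^{\alpha}g(y)$ is bounded away from zero and infinity for some $\alpha>3$.

*Condition 2:* $n\ge5p$, and any $p$ rows of $X$ are linearly independent.

*Condition 3:* $G$ has a positive density $g$, and $\psi=-g'/g$ has bounded derivatives of orders one, two and three.

*Condition 4:* $p$ and $u$ are fixed as $n\to\infty$, and the rows of $X$ are uniformly bounded. Their empirical distribution converges weakly to the law of a vector $x$ with $\Sigma=E(xx^T)$ nonsingular.

Condition 1 holds for $t$ distributions with more than two degrees of freedom. Condition 3 holds for these, and also for logistic and skew normal distributions and finite normal mixtures.

## 3 Model averaging based on the residuals

For a matrix $L$ and a bounded vector function $w$, the estimator $\hat\mu_S=\hat\mu-w(R)^TL\hat\theta$ is unbiased under the submodel $L\theta=0$. We average it with the full-model estimator:

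$$\tilde\mu=(1-k)\hat\mu+k\hat\mu_S,\qquad k=\frac{c}{b+\|L\hat\theta\|^2},\qquad 0<c\le1\le b. \tag{3}$$

**LEMMA 1.** *(a) Suppose that $\dim\mathcal V\ge3$ and $E(\|\xi\|^3\mid R)<\infty$ almost surely. Then an estimator of the form (3), with $L$ of rank three, strictly dominates $\hat\mu$. If $\mathcal V=\mathbb R^p$, the submodel may be chosen to omit any three coefficients.*

*(b) The estimator $\hat\mu$ is admissible if $G$ is normal. It is also admissible if $p\le2$, $G$ has a density and $E\|\xi\|^4<\infty$.*

Part (a) combines the idea of Brown (1990) with the expansion technique of James & Stein (1961) and Brown (1966). Part (b) is classical (Blyth, 1951; Stein, 1959; James & Stein, 1961).

The *axial design* with $m$ factors has $2m$ runs, one at each of the points plus or minus a coordinate vector:

$$Y_j=a_0+\beta_j+\varepsilon_j,\qquad Y_j'=a_0-\beta_j+\varepsilon_j',\qquad j=1,\dots,m. \tag{4}$$

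The intercept $a_0$ is either absent or an unknown parameter. Our first main result needs no assumption on $G$ beyond a finite positive variance.

**THEOREM 1.** *If $G$ is normal, then $\hat\mu$ is admissible for every design and every focus. If $G$ is not normal, then in design (4), with or without an intercept, $\hat\mu$ is strictly dominated by an estimator of the form (3) for every focus $\sum_ju_j\beta_j$ with at least three nonzero $u_j$.*

Six observations therefore suffice. After a change of parameters, the focus is a single regression coefficient.

### 3.1 Why nonnormality helps

Given $R$, the covariance between the error of the focus estimator and the error of $\hat\theta$ is $C(R)u$. Under normality this vector is constant. Only one direction of the parameter space then matters, and one dimension allows no Stein effect.

For other error laws, the residuals carry information about which observations are precise. The direction of $C(R)u$ can then change from sample to sample, so that the risk involves every direction in $\mathcal V$. The next two subsections show that this happens well beyond design (4).

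### 3.2 Heavy-tailed errors

**THEOREM 2.** *Under Conditions 1–2, $\mathcal V=\mathbb R^p$ for every focus. Hence $\hat\mu$ is strictly dominated by an estimator of the form (3) whenever $p\ge3$. If $\alpha>5$, then $\hat\mu$ is admissible if and only if $p\le2$.*

For example, take $t_3$ errors, an intercept and two covariates, with $n\ge15$ and no three design points on a line. Then every equivariant estimator of either slope is inadmissible.

### 3.3 Smooth errors and explicit weights

Assume Conditions 3–4. Let $\mathcal I=E\psi(\varepsilon)^2$, $\nu=E\psi''(\varepsilon)$ and $\Sigma_n=X^TX/n$. Put $V_n=(\mathcal I\Sigma_n)^{-1}$ and $a_n=\Sigma_n^{-1}u$, with limits $V$ and $a$. Define

$$A=E\{(x^Ta)^2xx^T\},\qquad B=E\{(x^Ta)xx^T\},\qquad \Omega=\mathrm{var}\{\psi'(\varepsilon)\}A-\frac{\nu^2}{\mathcal I}B\Sigma^{-1}B .$$

Since $A-B\Sigma^{-1}B$ is nonnegative definite, so is $\Omega-\gamma^2\mathcal I^2A$, where

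$$\gamma^2=\mathcal I^{-2}\left[\mathrm{var}\{\psi'(\varepsilon)\}-\nu^2/\mathcal I\right]$$

is the squared statistical curvature of the location family (Efron, 1975). It vanishes only when $\psi'$ is an affine function of $\psi$, that is, for normal and log-gamma laws. For all other laws, $\mathrm{rank}(\Omega)\ge\mathrm{rank}(A)$. The rank of $A$ is the dimension spanned by the limiting design points that receive nonzero least squares weight $x^Ta$.

With residuals $e_i=Y_i-x_i^T\hat\theta$, put

$$W=n^{-1/2}\sum_{i=1}^n\{\psi'(e_i)-\mathcal I\}(x_i^Ta_n)x_i .$$

This ancillary statistic compares observed and expected information, as in Efron & Hinkley (1978).

Consider a submodel $L_n\theta=0$, where $L_n$ is $q\times p$ and

$$L_na_n=0,\qquad L_nV_nL_n^T=I_q,\qquad L_n\to L. \tag{5}$$

The first requirement makes the constraints orthogonal to the focus. Any narrow model that omits $q+1$ coefficients satisfies $q$ independent constraints of this kind. Let

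$$z=n^{1/2}L_n\hat\theta,\qquad \zeta=n^{1/2}L_n\theta,\qquad w=L_nV_nW,\qquad \Lambda=LV\Omega VL^T .$$

Then $\|z\|^2$ is the Wald statistic of the submodel. For $h:\mathbb R^q\to\mathbb R^q$, define

$$\hat\mu_h=\hat\mu+(n\mathcal I)^{-1}w^Th(z). \tag{6}$$

The choice $h(z)=z$ gives the one-step submodel estimator based on the observed information, linearized around the expected information. The choice $h(z)=k(z)z$ averages that estimator with the full model, giving it weight $k(z)$.

**THEOREM 3.** *Assume Conditions 3–4.*

*(a) If $\mathrm{rank}(\Omega)\ge3$, then for all large $n$ an estimator of the form (3) strictly dominates $\hat\mu$. If $p\le2$, then $\hat\mu$ is admissible for all large $n$.*

*(b) Assume (5). Let $h$ be continuously differentiable, with $(1+\|z\|)\|h(z)\|$ and $(1+\|z\|^2)\|\nabla h(z)\|$ bounded. Then*

$$n^2\mathcal I^2\{\mathrm{MSE}(\hat\mu_h)-\mathrm{MSE}(\hat\mu)\}=E\|Z-h(Z)-\zeta\|_\Lambda^2-\mathrm{tr}\,\Lambda+\frac{o(1)}{1+\|\zeta\|^2}, \tag{7}$$

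*where $Z\sim N(\zeta,I_q)$, $\|v\|_\Lambda^2=v^T\Lambda v$, and the $o(1)$ is uniform over $\theta\in\mathbb R^p$.*

*(c) The excess of $\hat\mu$ over the Cramér–Rao bound satisfies*

$$n^2\mathcal I^2\{\mathrm{MSE}(\hat\mu)-n^{-1}u^TV_nu\}\to\mathrm{tr}(\Omega V)+\tfrac12\nu^2\,\mathrm{tr}\{(BV)^2\}.$$

By (7), the scalar problem is, at second order, a $q$-dimensional normal mean problem. The remainder decays in $\zeta$ as fast as the James–Stein gain does. The expansion therefore gives exact dominance, with the shrinkage functions of Bock (1975) and Berger (1976b).

**COROLLARY 1.** *Assume Conditions 3–4 and (5), and let $b>0$. In each of the following cases, $\hat\mu_h$ strictly dominates $\hat\mu$ for all large $n$.*

*(i) $h(z)=cz/(b+\|z\|^2)$, where $\Lambda\ne0$ and $0<c<2\{\mathrm{tr}\,\Lambda/\lambda_{\max}(\Lambda)-2\}$.*

*(ii) $h(z)=c\Lambda^{-1}z/(b+z^T\Lambda^{-1}z)$, where $\Lambda$ is nonsingular and $0<c<2(q-2)$.*

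As an illustration, take a replicated orthogonal design with entries $\pm1$, $p\ge4$ and symmetric nonnormal errors satisfying Condition 3. Let $\mu=\theta_1$, and let the submodel omit the other coefficients. Then $\Lambda=\gamma^2\mathcal I\,I_{p-1}$, and part (c) gives

$$n\mathcal I\,\mathrm{MSE}(\hat\mu)=1+p\gamma^2/n+o(1/n).$$

Use (i) with $c=p-3$. At the submodel, the factor $p$ in this expansion is replaced by a number that tends to 3 as $b\downarrow0$. For large $n$ there is no loss at any other parameter value.

## 4 First-order gains with many parameters

The relative gain in this illustration is of order $p/n$, which suggests a first-order effect when $p$ is proportional to $n$. We establish this in design (4), for $\mu=\sum_j\beta_j$ and $m\to\infty$.

Put $\hat\beta_j=(Y_j-Y_j')/2$ and $R_j=Y_j+Y_j'$. For every $G$, the Pitman estimator is the least squares estimator $\hat\mu=\sum_j\hat\beta_j$. Thus no equivariant method can exploit nonnormality here, even with $G$ known. Its MSE is $m\sigma^2$, where $\sigma^2=\mathrm{var}(\varepsilon)/2$.

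Define

$$\tau=\tau(R_1)=E\{(\hat\beta_1-\beta_1)^2\mid R_1\},\qquad H(s)=\frac1{E\{(\tau+s)^{-1}\}}-s\quad(s\ge0),$$

with $1/\infty=0$. We have $E\tau=\sigma^2$, and the proof of Theorem 1 shows that $\tau$ is constant only under normality. By Jensen's inequality, $H(s)<\sigma^2$ for all $s$ and every nonnormal $G$.

### 4.1 Known error law

Fix $\delta>0$ and set

$$w(r)=1-\frac{\{\tau(r)+\delta\}^{-1}}{E\{(\tau+\delta)^{-1}\}},\qquad \kappa=E(w\tau),\qquad v=E(w^2\tau),\qquad \omega=E(w^2),$$

where $w=w(R_1)$ inside expectations. Define

$$\tilde\mu=\hat\mu-\frac{m\kappa}{Q}\sum_{j=1}^mw(R_j)\hat\beta_j,\qquad Q=mv+\omega(\|\hat\beta\|^2-m\sigma^2)_+ . \tag{8}$$

**THEOREM 4.** *In design (4) without an intercept, let $G$ be nonnormal with moments of all orders. Then $\kappa$, $v$ and $\omega$ are positive and, uniformly over $\beta\in\mathbb R^m$,*

$$\mathrm{MSE}(\tilde\mu)=m\sigma^2-\frac{m^2\kappa^2}{mv+\omega\|\beta\|^2}\{1+O(m^{-1/2})\}.$$

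*Hence (8) strictly dominates $\hat\mu$ for all large $m$. If $\|\beta\|^2=o(m)$, the ratio of their MSEs has a limit no larger than $\{H(\delta)+\delta\}/\sigma^2$. This bound decreases to $H(0)/\sigma^2<1$ as $\delta\downarrow0$.*

For errors uniform on $[-1,1]$, we have $\tau=U^2/3$, where $U=1-|R_1|/2$ has density $2y$ on $[0,1]$. Thus $E(\tau^{-1})=\infty$ and $H(0)=0$. Near $\beta=0$, the risk of the best equivariant estimator can then be reduced by an arbitrarily large factor, with no increase anywhere.

### 4.2 Unknown error law

Let $\ell=\log m$. Partition the real line into $K\le\ell$ intervals $B_1,\dots,B_K$. The partitions are nonrandom, are nested as $m$ grows, and together generate the Borel sets. Put

$$\hat\pi_k=\frac1m\sum_j1(R_j\in B_k),\qquad \hat A_k=\frac1m\sum_j\hat\beta_j^2\,1(R_j\in B_k),$$

$$\hat\lambda_k=\frac{\hat\pi_k}{\hat A_k+\ell^{-2}},\qquad \hat c_k=\frac{\hat\lambda_k}{\sum_l\hat\pi_l\hat\lambda_l}.$$

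These weights are of the inverse-variance type used by Graybill & Deal (1959). Lindsay (1985) obtained related gains by pooling information across many nuisance parameters. We average the weighted estimator with the full model:

$$\check\mu=(1-\hat\chi)\hat\mu+\hat\chi\sum_k\hat c_k\sum_{j:R_j\in B_k}\hat\beta_j,\qquad \hat\chi=\min\Big\{1,\Big(2-\frac1{m\ell}\sum_j\hat\beta_j^4\Big)_+\Big\}. \tag{9}$$

This estimator does not use $G$. A fixed unknown intercept is allowed, because it can be absorbed into $G$.

**THEOREM 5.** *In design (4), for every $G$ with moments of all orders,*

$$\limsup_{m\to\infty}\ \sup_{\beta\in\mathbb R^m}\frac{\mathrm{MSE}(\check\mu)}{\mathrm{MSE}(\hat\mu)}\le1 .$$

*Along any sequence with $\sum_j\beta_j^4=O(m)$ and $\|\beta\|^2/m\to s_0$, the upper limit of the ratio is at most $H(s_0)/\sigma^2$. This is less than one whenever $G$ is not normal.*

The first conclusion cannot be strengthened to exact dominance for all $G$ while keeping the second. An estimator that is never worse than $\hat\mu$ under normal errors equals $\hat\mu$ almost everywhere, so it gains nothing under any error density.

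## 5 Concluding remarks

The rule that a scalar focus admits no uniform gain from model averaging holds across all fixed designs only for normal errors. Under other laws the residuals can be used together with submodels to obtain gains that no equivariant full-model procedure achieves. For smooth densities and a fixed number of parameters, the gains found here are of second order, which is why local misspecification limits do not reveal them.

The results have several limitations. Exact dominance uses knowledge of $G$, including its scale. First-order gains and adaptation to $G$ are proved only for axial designs. Spline approximation error and confidence intervals are not treated. We also do not know whether the conclusion $\mathcal V=\mathbb R^p$ of Theorem 2 holds for every nonnormal law.

## Appendix: Technical proofs

Write $\xi_u=u^T\xi$. The symbol $C_0$ denotes a finite constant that may change from line to line and never depends on $\theta$.

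**Proof of Lemma 1.** (a) Let $J_M$ be the indicator of the event $E(\|\xi\|^3\mid R)\le M$, and let $\Gamma_M=E\{J_MC(R)uu^TC(R)\}$. The range of $\Gamma_M$ increases with $M$ and equals $\mathcal V$ for large $M$. Fix such an $M$, and choose a $3\times p$ matrix $L$ with $L\Gamma_ML^T=I_3$. If $\mathcal V=\mathbb R^p$, the row space of $L$ can be any three-dimensional subspace.

Put $w=J_MLC(R)u$. This vector is bounded, and

$$E(\xi_uw)=0,\qquad E(\xi_u\,L\xi\,w^T)=I_3. \tag{A.1}$$

Let $h(z)=z/(b+\|z\|^2)$ with $b\ge1$, so that $\tilde\mu=\hat\mu-c\,w^Th(L\hat\theta)$. Fix $z=L\theta$ and put $\rho^2=b+\|z\|^2$. Then

$$\mathrm{div}\,h(z)=(3b+\|z\|^2)/\rho^4\ge\rho^{-2}.$$

Moreover, for all $s\in\mathbb R^3$,

$$\|h(z+s)-h(z)-\nabla h(z)s\|\le\frac{C_0\|s\|^2}{b^{1/2}\rho^2},\qquad \|h(z+s)\|^2\le\frac{2(1+\|s\|^2)}{\rho^2}. \tag{A.2}$$

For $\|s\|\le\rho/2$, the first bound follows from Taylor's theorem, because the second derivatives of $h$ are $O(\rho^{-3})$ on the segment. For $\|s\|>\rho/2$, it follows from $\|h\|\le b^{-1/2}$ and $\|\nabla h(z)\|\le\rho^{-2}$. The second bound follows from $\rho^2\le2(1+\|s\|^2)(b+\|z+s\|^2)$.

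By (A.1) and (A.2),

$$\begin{aligned}\mathrm{MSE}(\tilde\mu)-\mathrm{MSE}(\hat\mu)&=-2cE\{\xi_uw^Th(z+L\xi)\}+c^2E\{w^Th(z+L\xi)\}^2\\&\le\rho^{-2}\{-2c(1-C_0b^{-1/2})+C_0c^2\},\end{aligned}$$

where $C_0$ is free of $b$ and $c$. For large $b$ and small $c$, this is negative at every $\theta$.

(b) Let $G$ be normal. On each line in the direction $(X^TX)^{-1}u$, the statistic $\hat\mu$ is sufficient and is normal with mean $\mu$ and constant variance. It is admissible on that line (Blyth, 1951). These lines cover $\mathbb R^p$, so $\hat\mu$ is admissible.

Now let $p\le2$, and suppose that $\hat\mu+\phi(\hat\theta,R)$ is nowhere worse than $\hat\mu$. For $r>1$, put

$$f(\theta)=\min\{1,(2-\log\|\theta\|/\log r)_+\},\qquad N_r=\int f(\theta)^2E_\theta(\phi^2)\,d\theta<\infty.$$

Then $f=1$ on the ball of radius $r$, and $\int\|\nabla f\|^2\to0$ as $r\to\infty$.

Let $\xi^*$ be a conditionally independent copy of $\xi$ given $R$. Integrate the risk inequality against $f^2$, and use $E(\xi_u\mid R)=0$ and the Cauchy–Schwarz inequality. This gives

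$$\begin{aligned}N_r&\le2\left|E\int\xi_u\phi(y,R)\{f(y-\xi)^2-f(y-\xi^*)^2\}\,dy\right|\\&\le4N_r^{1/2}\Big\{E(\xi_u^2\|\xi-\xi^*\|^2)\int\|\nabla f\|^2\Big\}^{1/2}.\end{aligned}$$

Hence $N_r\to0$, and $P_\theta(\phi\ne0)=0$ for almost all $\theta$. Since $G$ has a density, this probability is continuous in $\theta$, so it vanishes everywhere. □

**Proof of Theorem 1.** The normal case is Lemma 1(b).

In design (4), put $\xi_j=(\varepsilon_j-\varepsilon_j')/2$ and $U_j=\varepsilon_j+\varepsilon_j'$. Without an intercept, the residuals are equivalent to $(U_1,\dots,U_m)$. With an intercept, they are equivalent to the differences of the $U_j$.

Exchanging $\varepsilon_j$ and $\varepsilon_j'$ shows that $E(\xi_j\mid R)=0$ and $E(\xi_j\xi_l\mid R)=0$ for $j\ne l$. The Pitman estimators of the slopes are therefore the least squares estimators, with errors $\xi_j$. The same exchange shows that $\xi_j$ is conditionally uncorrelated with the error of the intercept. Thus $\mathcal V$ lies in the slope coordinates.

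*Step 1: the dimension of $\mathcal V$.* Let $v\in\mathbb R^m$ be orthogonal to $\mathcal V$, and put $c_j=u_jv_j$. Then $E(\sum_jc_j\xi_j^2\mid R)=0$.

Let $\varphi$ be the characteristic function of $G$, and let $F=(\log\varphi)''$, which is continuous near zero. As in Lukacs (1942),

$$E(\xi_j^2e^{itU_j})=-\tfrac12\{\varphi(t)\varphi''(t)-\varphi'(t)^2\}=-\tfrac12\varphi(t)^2F(t). \tag{A.3}$$

If $\sum_jt_j=0$, then $\exp(i\sum_jt_jU_j)$ is a function of $R$. Hence $\sum_jc_jF(t_j)=0$ for all small $t_j$ that sum to zero.

Suppose that some $c_j$, say $c_1$, is nonzero. Since $m\ge3$, the expression

$$c_1F(s)+c_2F(t)+c_3F(-s-t)$$

is constant for small $s$ and $t$. This is Pexider's equation, and its continuous solutions are affine. So $\log\varphi$ is a polynomial of degree at most three near zero.

The odd coefficients of this polynomial are imaginary. Thus $|\varphi(t)|^2=\exp\{-\mathrm{var}(\varepsilon)t^2\}$ near zero, and $\varepsilon_1-\varepsilon_1'$ has normal moments and is normal. By Cramér's decomposition theorem, $G$ is normal.

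For nonnormal $G$, therefore, all $c_j$ vanish, and $\dim\mathcal V\ge\#\{j:u_j\ne0\}\ge3$. By (A.3), the same argument shows that $E(\xi_1^2\mid U_1)$ is constant only if $G$ is normal.

*Step 2: moments.* Since $\mathcal V$ lies in the slope coordinates, the proof of Lemma 1(a) applies with $\xi$ replaced by $(\xi_1,\dots,\xi_m)$. It suffices to show that $E(|\xi_j|^3\mid R)<\infty$, and we take $j=1$.

The events $\{|U_1-U_2|\le M\}$ are determined by $R$ and increase to the whole sample space. On such an event, $|\varepsilon_1|\le|\varepsilon_1'|+|U_2|+M$. Hence

$$E\{|\varepsilon_1|^3\,1(|U_1-U_2|\le M)\}\le E(\varepsilon_1^2)\,E(|\varepsilon_1'|+|U_2|+M)<\infty .$$

The same bound holds for $\varepsilon_1'$, which completes the proof. □

**Proof of Theorem 2.** By Condition 2, there is $c>0$ such that, for each $\vartheta$, at most $p-1$ rows satisfy $|x_i^T\vartheta|<c\|\vartheta\|$. For any set $\mathcal A$ of $k\ge p$ rows, it follows that

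$$\prod_{i\in\mathcal A}g(-x_i^T\vartheta)\le C_0(1+\|\vartheta\|)^{-\alpha(k-p+1)}. \tag{A.4}$$

The corresponding bound with $k=n$ holds for (2), locally uniformly in $Y$. So (2) has finite third moments, and its covariance matrix, now written $C(Y)$, is continuous in $Y$. Because $Y$ has a positive density, $C(y)u\in\mathcal V$ for every $y\in\mathbb R^n$.

Take a unit vector $\Delta$ with $u^T\Delta\ne0$ and $x_i^T\Delta\ne0$ for all $i$. Choose disjoint sets $\mathcal A$ and $\mathcal B$ of $k=\lfloor n/2\rfloor$ rows each. For large $s$, define $y$ by

- $y_i=0$ on $\mathcal A$;
- $y_i=s\,x_i^T\Delta$ on $\mathcal B$;
- $y_i=s\,x_i^T\Delta/2$ on the remaining row, if there is one.

Consider the balls of radius $\eta s$ about $0$ and $s\Delta$, for a small fixed $\eta>0$. On the first ball, each factor of (2) outside $\mathcal A$ is of exact order $s^{-\alpha}$. Since $\alpha(k-p+1)>p+2$, (A.4) shows that the integral of (2) over this ball is of exact order $s^{-\alpha(n-k)}$. It also shows that the normalized second moment about the centre is bounded. The same statements hold on the second ball, with $\mathcal B$ in place of $\mathcal A$.

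Outside the two balls, apply (A.4) to both $\mathcal A$ and $\mathcal B$. This bounds (2) by $C_0(s+\|\vartheta\|)^{-2\alpha(k-p+1)}$. The integral of this bound against $1+\|\vartheta/s\|^2$ is $O(s^{p-2\alpha(k-p+1)})$. That is $o(s^{-\alpha(n-k)})$, because $n-k\le k+1$ and

$$\alpha(k-2p+1)\ge\alpha(p+1)/2>p .$$

Under (2), the vector $\vartheta/s$ therefore concentrates, in mean square, on the two points $0$ and $\Delta$. Consequently

$$s^{-2}C(y)=\pi_s(1-\pi_s)\Delta\Delta^T+o(1),$$

with $\pi_s$ bounded away from 0 and 1. Multiplying by $u$ shows that $\Delta\in\mathcal V$. Such vectors $\Delta$ are dense in the unit sphere, so $\mathcal V=\mathbb R^p$.

The remaining claims follow from Lemma 1, since $\alpha>5$ implies $E\varepsilon^4<\infty$ and hence $E\|\xi\|^4<\infty$. □

For the next two lemmas, let

$$t=n^{1/2}\xi,\qquad S=n^{-1/2}\sum_ix_i\psi(\varepsilon_i),\qquad D_n=n^{1/2}(a_n^TS-\mathcal I\,u^Tt).$$

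We have $\varepsilon_i=e_i+n^{-1/2}x_i^Tt$, and the $e_i$ are functions of $R$. Given $R$, the density of $t$ is proportional to $\prod_ig(e_i+n^{-1/2}x_i^Tt)$, and its logarithmic gradient is $-S$. Both $S$ and $t$ are square integrable. Integration by parts gives

$$E\{S\,F(t)\mid R\}=E\{\nabla F(t)\mid R\} \tag{A.5}$$

for continuously differentiable $F$ with bounded gradient. In particular, $E(S\mid R)=0$, $E(St^T\mid R)=I_p$ and $E(D_n\mid R)=0$.

**LEMMA A.1.** *Under Conditions 3–4, $\limsup_nE\|t\|^k<\infty$ for every $k\ge1$.*

*Proof.* We use Hellinger affinities, in the manner of Ibragimov & Has'minskii (1981). Let $t^*$ be a conditionally independent copy of $t$ given $R$. By Jensen's inequality, $E\|t\|^k\le E\|t^*-t\|^k$.

Given the errors, $t^*-t$ has density $\pi(s)=\pi(0)\mathcal L(s)$, where

$$\mathcal L(s)=\prod_i\frac{g(\varepsilon_i+n^{-1/2}x_i^Ts)}{g(\varepsilon_i)} .$$

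The Hessian of $\log\pi$ is bounded below by $-C_0I_p$. Therefore

$$\tfrac12\{\pi(s+v)+\pi(s-v)\}\ge\pi(s)\exp(-C_0\|v\|^2/2).$$

Integration over $v$ shows that $\pi$ is bounded by a nonrandom constant. Hence

$$\pi(s)=\{\pi(s)\pi(0)\}^{1/2}\mathcal L(s)^{1/2}\le C_0\mathcal L(s)^{1/2}.$$

With $\varrho(y)=\int\{g(v)g(v+y)\}^{1/2}dv$, we obtain

$$E\|t^*-t\|^k\le C_0\int\|s\|^k\prod_i\varrho(n^{-1/2}x_i^Ts)\,ds .$$

The function $\varrho$ is continuous and is less than one away from zero. Fatou's lemma gives $\liminf_{y\to0}\{1-\varrho(y)\}/y^2\ge\mathcal I/8$. Also $\varrho(y)\le2P(|\varepsilon|\ge|y|/2)^{1/2}=O(1/|y|)$. Thus $\varrho(y)\le(1+y^2)^{-c}$ for some $c>0$.

Let $M$ bound the $\|x_i\|$. Concavity of the logarithm gives

$$\sum_i\log\{1+(x_i^Ts)^2/n\}\ge nM^{-2}\lambda_{\min}(\Sigma_n)\log(1+M^2\|s\|^2/n).$$

For large $n$, the product above is therefore at most $(1+M^2\|s\|^2/n)^{-c'n}$ for some $c'>0$. This bound decreases in $n$ and is integrable against $\|s\|^k$ once $n$ is large. □

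**LEMMA A.2.** *Under Conditions 3–4, $(W,t,D_n)$ converges in distribution to $(W_0,t_0,D_0)$, where $W_0\sim N(0,\Omega)$ and $t_0\sim N(0,V)$ are independent and*

$$D_0=W_0^Tt_0+\tfrac12\nu\{t_0^TBt_0-\mathrm{tr}(BV)\}.$$

*Each moment of $(W,t,D_n)$ is bounded for large $n$.*

*Proof.* Let $J=n^{-1}\sum_i\psi'(e_i)x_ix_i^T$. Expanding $\psi(\varepsilon_i)$ about $e_i$ gives

$$S=S_0(R)+Jt+\frac1{2n^{3/2}}\sum_i\psi''(e_i)(x_i^Tt)^2x_i+O(\|t\|^3/n), \tag{A.6}$$

where $S_0(R)=n^{-1/2}\sum_ix_i\psi(e_i)$ and the remainder has a nonrandom constant.

Integration by parts gives $E\psi'(\varepsilon)=\mathcal I$ and $E\{\psi(\varepsilon)\psi'(\varepsilon)\}=\nu$. By Lemma A.1 and the law of large numbers, $J\to V^{-1}$ in probability.

Taking conditional expectations in (A.6) gives $S_0=o_p(1)$, and hence $t=VS+o_p(1)$. Multiplying (A.6) by $t^T$ before taking conditional expectations gives $E(tt^T\mid R)\to V$ in probability.

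Next, expanding $\psi'(e_i)$ about $\varepsilon_i$ gives

$$W=W_1-\nu Bt+o_p(1),\qquad W_1=n^{-1/2}\sum_i\{\psi'(\varepsilon_i)-\mathcal I\}(x_i^Ta_n)x_i,$$

together with $\|W-W_1\|\le C_0\|t\|$. The summands of $W_1$ are bounded, independent and centred. So the moments of $W$ are bounded.

By the Lindeberg theorem, $(W_1,S)$ is asymptotically normal. The limiting covariance matrices are $\mathrm{var}\{\psi'(\varepsilon)\}A$ and $V^{-1}$, and the cross-covariance is $\nu B$. In the limit, $W_1-\nu BVS$ thus has covariance $\Omega$ and is uncorrelated with $S$. This proves the claim for $(W,t)$.

Finally, $Ja_n=\mathcal Iu+n^{-1/2}W$. Multiply (A.6) by $n^{1/2}a_n^T$ and subtract its conditional mean. This gives

$$D_n=W^Tt+\tfrac12\{t^TM_nt-E(t^TM_nt\mid R)\}+O\big[n^{-1/2}\{\|t\|^3+E(\|t\|^3\mid R)\}\big],$$

where $M_n=n^{-1}\sum_i\psi''(e_i)(x_i^Ta_n)x_ix_i^T$. The matrix $M_n$ is a bounded function of $R$ and tends to $\nu B$ in probability. The claims about $D_n$ follow. □

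**Proof of Theorem 3.** (a) Put $W_c=W-EW$, which is a function of $R$. By (A.5), $E\{(a_n^TS)\,tW_c^T\}=a_nE(W_c^T)=0$. Since $\mathcal Iu^Tt=a_n^TS-n^{-1/2}D_n$, Lemma A.2 gives

$$n^{3/2}\mathcal I\,E\{C(R)uW_c^T\}=-E(D_n\,tW_c^T)\to-V\Omega .$$

The columns of the left side belong to $\mathcal V$. Hence $\dim\mathcal V\ge\mathrm{rank}(\Omega)$ for large $n$. Both assertions now follow from Lemmas 1 and A.1.

(b) From (6),

$$n\mathcal I(\hat\mu_h-\mu)=n^{1/2}a_n^TS-D_n+w^Th(\zeta+L_nt).$$

Because $L_na_n=0$, (A.5) gives $E\{(a_n^TS)\,w^Th(\zeta+L_nt)\}=0$ exactly. Also $E(D_nw)=0$. The left side of (7) therefore equals $E\,F_\zeta(D_n,w,L_nt)$, where

$$F_\zeta(d,w,s)=-2d\,w^T\{h(\zeta+s)-h(\zeta)\}+\{w^Th(\zeta+s)\}^2 .$$

The bounds on $h$ imply that, for all $\zeta$ and $s$,

$$(1+\|\zeta\|^2)\{\|\nabla h(\zeta+s)\|+\|h(\zeta+s)\|^2\}\le C_0(1+\|s\|^2).$$

Hence the functions $(1+\|\zeta\|^2)F_\zeta$ and their gradients are bounded by one polynomial that does not depend on $\zeta$. By Lemma A.2, Skorokhod's representation and uniform integrability,

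$$\sup_\zeta\,(1+\|\zeta\|^2)\,\big|EF_\zeta(D_n,w,L_nt)-EF_\zeta(D_0,LVW_0,Lt_0)\big|\to0 .$$

It remains to evaluate the limit. Put $Z=\zeta+Lt_0$, which is $N(\zeta,I_q)$. The quadratic part of $D_0$ contributes nothing, since $W_0$ is centred and independent of $t_0$. Using $E(t_0\mid Z)=VL^T(Z-\zeta)$, we find

$$EF_\zeta(D_0,LVW_0,Lt_0)=E\{-2(Z-\zeta)^T\Lambda h(Z)+h(Z)^T\Lambda h(Z)\}.$$

This is the leading term of (7).

(c) Since $E(St^T)=I_p$ and $E(SS^T)=\mathcal I\Sigma_n$, the left side of the assertion equals $E(D_n^2)$. By Lemma A.2, it tends to $E(D_0^2)=\mathrm{tr}(\Omega V)+\frac12\nu^2\mathrm{tr}\{(BV)^2\}$. □

**Proof of Corollary 1.** By Stein's identity, the leading term of (7) is $E[-2\,\mathrm{tr}\{\Lambda\nabla h(Z)\}+h(Z)^T\Lambda h(Z)]$. In case (i) this is at most

$$-c\{2\,\mathrm{tr}\,\Lambda-(4+c)\lambda_{\max}(\Lambda)\}\,E\{(b+\|Z\|^2)^{-1}\}.$$

In case (ii) it is at most

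$$-c\{2(q-2)-c\}\,E\{(b+Z^T\Lambda^{-1}Z)^{-1}\}.$$

By Jensen's inequality, each bound is at most $-c_1/(1+\|\zeta\|^2)$ for some $c_1>0$. For large $n$, this outweighs the remainder in (7) at every $\theta$. □

In the last two proofs, $\xi_j=\hat\beta_j-\beta_j$ and $\|\cdot\|_k$ is the $L_k$ norm of a random variable. The pairs $(\xi_j,R_j)$ are independent and identically distributed, with $E(\xi_j\mid R_j)=0$. For independent centred variables $\eta_j$ and $k\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\Big\|\sum_j\eta_j\Big\|_k\le C_k\Big(\sum_j\|\eta_j\|_k^2\Big)^{1/2}. \tag{A.7}$$

**Proof of Theorem 4.** The variable $w$ is bounded, centred and strictly increasing in the nonconstant variable $\tau$. Thus $\kappa>0$ and $\omega>0$. Also $v>0$, because $\kappa^2\le v\sigma^2$.

Put $\Xi=\sum_jw(R_j)\hat\beta_j$ and $N=mv+\omega\|\beta\|^2$. The summands of $\Xi$ are independent and centred, and

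$$E(\xi_u\Xi)=m\kappa,\qquad E(\Xi^2)=N,\qquad |Q-N|\le\omega\Big|\sum_j(2\beta_j\xi_j+\xi_j^2-\sigma^2)\Big| .$$

By (A.7), for every $k$ and uniformly in $\beta$,

$$\|\xi_u\|_k=O(m^{1/2}),\qquad \|\Xi\|_k+\|Q-N\|_k=O(N^{1/2}).$$

Let $r=N/Q-1$. Treat the cases $Q\ge N/2$ and $mv\le Q<N/2$ separately to get

$$|r|\le\frac{2|Q-N|}N+\frac{8|Q-N|^3}{N^2mv}.$$

Hence $\|r\|_k=O(N^{-1/2})$. Hölder's inequality now yields

$$\begin{aligned}\mathrm{MSE}(\tilde\mu)-m\sigma^2&=-\frac{2m\kappa}NE\{\xi_u\Xi(1+r)\}+\frac{m^2\kappa^2}{N^2}E\{\Xi^2(1+r)^2\}\\&=-\frac{m^2\kappa^2}N\{1+O(m^{-1/2})\}.\end{aligned}$$

If $\|\beta\|^2=o(m)$, then $\mathrm{MSE}(\tilde\mu)/m$ tends to

$$\sigma^2-\frac{\kappa^2}v=\min_cE\{(1-cw)^2\tau\}\le E\{(1-w)^2\tau\}\le\frac1{E\{(\tau+\delta)^{-1}\}}=H(\delta)+\delta .$$

The last assertion follows by monotone convergence. □

**Proof of Theorem 5.** Write $\tilde O$ for a bound that holds up to a fixed power of $\ell$, uniformly over the values of $\beta$ under consideration.

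By the Cauchy–Schwarz inequality,

$$\sum_k\hat\pi_k\hat\lambda_k\ge\Big(\sum_k\hat A_k+\ell^{-1}\Big)^{-1}. \tag{A.8}$$

If $\hat\chi>0$, then $\sum_j\hat\beta_j^4<2m\ell$, and so $\sum_k\hat A_k\le(2\ell)^{1/2}$. On this event $\hat c_k=\tilde O(1)$. It follows that $|\check\mu-\hat\mu|=\tilde O(m)$ for all data.

*Case 1: $\sum_j\beta_j^4>81m\ell$.* By Minkowski's inequality, $\hat\chi>0$ implies $\sum_j\xi_j^4>m\ell$. By (A.7), this event has probability $O(m^{-k})$ for every $k$. Hence $\|\check\mu-\hat\mu\|_2\to0$ uniformly.

*Case 2: $\sum_j\beta_j^4\le81m\ell$.* Put $s=\|\beta\|^2/m$, which is at most $9\ell^{1/2}$. Let

$$\pi_k=E\hat\pi_k,\qquad A_k=E\hat A_k=E\{(\tau+s)1(R_1\in B_k)\}.$$

Define $\lambda_k$, $c_k$ and $\chi$ by replacing $\hat\pi_k$, $\hat A_k$ and $m^{-1}\sum_j\hat\beta_j^4$ with their expectations. The analogue of (A.8) holds for these quantities.

By (A.7) and $\sum_j\beta_j^6\le(\sum_j\beta_j^4)^{3/2}$, each of the three statistics is within $\tilde O(m^{-1/4})$ of its expectation in $L_4$. When $\hat\chi>0$, all denominators in $\hat c_k$ and $c_k$ are bounded below by a negative power of $\ell$. Since

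$$|\hat\chi\hat c_k-\chi c_k|\le\hat\chi|\hat c_k-c_k|+c_k|\hat\chi-\chi|,$$

we obtain $\|\hat\chi\hat c_k-\chi c_k\|_4=\tilde O(m^{-1/4})$.

Put $d_k=\sum_j\{1(R_j\in B_k)-\hat\pi_k\}\hat\beta_j$. Centring the indicators at $\pi_k$ and applying (A.7) gives $\|d_k\|_4=\tilde O(m^{1/2})$. Because $\sum_k\hat\pi_k\hat c_k=1$, we have $\check\mu=\hat\mu+\hat\chi\sum_k\hat c_kd_k$. Therefore

$$\|\check\mu-(1-\chi)\hat\mu-\chi\mu^*\|_2=\tilde O(m^{1/4}),\qquad\text{where }\mu^*=\hat\mu+\sum_kc_kd_k. \tag{A.9}$$

Let $c(\cdot)$ and $\lambda(\cdot)$ equal $c_k$ and $\lambda_k$ on $B_k$, so that $Ec(R_1)=1$. With bars denoting averages over $j$,

$$\mu^*-\mu=\sum_j\big[c(R_j)\xi_j+\{c(R_j)-1\}(\beta_j-\bar\beta)\big]-(\bar c-1)\sum_j\xi_j .$$

The last term is $\tilde O(1)$ in $L_2$. The first sum has independent centred terms. Its variance divided by $m$ is at most

$$E\{c(R_1)^2(\tau+s)\}-s=\frac{\sum_k\lambda_k^2A_k}{\{E\lambda(R_1)\}^2}-s\le\frac1{E\lambda(R_1)}-s\le\sigma^2+\ell^{-1}. \tag{A.10}$$

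The first inequality uses $\lambda_kA_k\le\pi_k$, and the second is the analogue of (A.8). Since $\chi\in[0,1]$ is nonrandom, (A.9), (A.10) and the triangle inequality in $L_2$ prove the first assertion.

For the second assertion, Case 2 applies and $\chi=1$ for large $m$. On a cell with $\pi_k>0$,

$$1/\lambda_k=E(\tau\mid R_1\in B_k)+s+\ell^{-2}/\pi_k .$$

Evaluate this at the cell containing $R_1$. The first term tends to $\tau$ by martingale convergence, and the last has expectation at most $\ell^{-1}$. Thus $1/\lambda(R_1)\to\tau+s_0$ in probability.

Fatou's lemma gives $\liminf E\lambda(R_1)\ge E\{(\tau+s_0)^{-1}\}$. Combining this with (A.9) and the first inequality in (A.10), we conclude that $\limsup\mathrm{MSE}(\check\mu)/m\le H(s_0)$. □
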